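# A SHORT PROOF OF A THEOREM OF GÖRING AND HARANT ON DOMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a graph on $n$ vertices in which every component has domination number at least 2. Göring and Harant expressed the domination number of $G$ as the minimum of each of two polynomials over $[0,1]^n$ and deduced upper bounds in terms of the degrees. We give a short, self-contained proof of their theorem, with two misprints corrected. It uses neither probability nor the Caro–Wei inequality. The same argument replaces their weights $1/(1+d_i)$, where $d_i$ is the degree of vertex $i$, by the best possible constant $1/2$.

**Keywords:** graph, domination, multilinear polynomial.

**Mathematics Subject Classification:** 05C69.

## 1. Introduction and Results

Let $G$ be a finite simple graph on $V=\{1,\dots,n\}$, with minimum degree $\delta$ and maximum degree $\Delta$. Write $N(i)$ and $N_2(i)$ for the sets of vertices at distance exactly 1 and exactly 2 from $i$, and put $d_i=|N(i)|$ and $t_i=|N_2(i)|$. A set $D\subseteq V$ is *dominating* if every vertex outside $D$ has a neighbour in $D$. The *domination number* $\gamma$ is the least size of such a set.

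Harant, Pruchnewski and Voigt [4] showed that $\gamma$ is the minimum of $\sum_i\big(x_i+(1-x_i)\prod_{j\in N(i)}(1-x_j)\big)$ over the cube $C=[0,1]^n$. Göring and Harant [3] refined this formula for the class $\Gamma$ of graphs in which every component has domination number at least 2. In such a graph $d_i,t_i\ge1$ for all $i$, since otherwise $i$ would dominate its component. For $\mathbf x\in C$ put

$$p_i(\mathbf x)=x_i\Bigg(1-\Big(\prod_{j\in N(i)}x_j\Big)\Big(1-\prod_{k\in N_2(i)}x_k\Big)\Bigg)+(1-x_i)\prod_{j\in N(i)}(1-x_j),$$

$$q_i(\mathbf x)=\prod_{j\in\{i\}\cup N(i)\cup N_2(i)}(1-x_j),$$

and define

$$f_G=\sum_{i\in V}p_i,\qquad g_G=f_G-\sum_{i\in V}\frac{q_i}{1+d_i},\qquad h_G=f_G-\frac12\sum_{i\in V}q_i.$$

The following is the main theorem of [3], with the assertion about $h_G$ added.

**Theorem 1.** *If $G\in\Gamma$, then*

$$\begin{aligned}
\gamma&=\min_C f_G=\min_C g_G=\min_C h_G\\
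&\le\min_{x\in[0,1]}\sum_{i\in V}\left(x\big(1-x^{d_i}(1-x^{t_i})\big)+(1-x)^{d_i+1}\Big(1-\frac{(1-x)^{t_i}}{1+d_i}\Big)\right)\\
&\le n\min_{x\in[0,1]}\left(x\big(1-x^{\Delta}(1-x)\big)+(1-x)^{\delta+1}\Big(1-\frac{(1-x)^{\Delta(\Delta-1)}}{1+\Delta}\Big)\right).
\end{aligned}$$

The constant $1/2$ in $h_G$ cannot be increased, because the 4-cycle has $\gamma=2=h_G(0,0,0,0)$ and $q_i(0,0,0,0)=1$.

Two misprints in the copy of [3] that we used have been corrected above.

- A bracket in the definition of $f_G$ is misplaced there, which would give $f_G(1,\dots,1)=0$. Our bracketing agrees with Lemma 5 of [3] and with the first upper bound in its theorem.
- The exponent $\delta+1$ in the last line appears there as $\Delta+1$, which makes the bound false. For $K_4$ with a pendant vertex attached to each vertex, we have $n=8$ and $\gamma=\Delta=4$, whereas $x=1/3$ would give $\gamma\le 8\big(\tfrac13+(\tfrac23)^5\big)<4$.

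The only earlier proof of this theorem that we know is the original one. It alters a random vertex set, computes or estimates four expectations, and invokes the Caro–Wei lower bound [2, 9] on the independence number. Our proof needs none of these steps. At a corner of the cube, $n-f_G$ is the size of the outer boundary of a vertex set. The terms $q_i$ are then handled by splitting a set in two and taking the larger part.

Several ingredients are borrowed. Rounding one coordinate at a time is standard, and it is used for the algorithm in [3]. The set $V\setminus R$ below is a different description of the set $(X\setminus X'')\cup Y$ of [3]. The splitting is the classical argument for Ore's bound $\gamma\le n/2$ for graphs without isolated vertices [7]. Working with complements of dominating sets goes back at least to Slater [8]. Later probabilistic bounds on $\gamma$ appear in [1, 5, 6], and as we recall, Ore's bound is also an ingredient of [6].

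The proof is constructive. It gives the following form of the algorithmic result of [3], where the guarantee is $g_G(\mathbf x)$ and the running time is $O(\Delta^4n)$.

**Theorem 2.** *Given the adjacency lists of $G\in\Gamma$ and a point $\mathbf x\in C$, a dominating set $D$ with $|D|\le h_G(\mathbf x)\le g_G(\mathbf x)$ can be found in $O(\Delta^2n)$ steps, counting each arithmetic operation or comparison as one step.*

## 2. Proofs

**Proof of Theorem 1.** Since $d_i\ge1$ and $q_i\ge0$, we have $h_G\le g_G\le f_G$ on $C$. The equalities therefore follow from $\min f_G\le\gamma\le\min h_G$.

The sets $\{i\}$, $N(i)$, $N_2(i)$ are disjoint, so $h_G$ is affine in each variable. Hence we can move the coordinates one at a time to 0 or 1 without increasing $h_G$, and its minimum is attained at a 0–1 vector. We identify such a vector with its support $X\subseteq V$.

Given $X$, let $B$ be the set of vertices of $X$ with a neighbour outside $X$. Let $R$ be the set of vertices outside $B$ with a neighbour in $B$. Each $p_i(X)$ is 0 or 1, and it is 0 exactly when $i\in R$:

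- For $i\notin X$, it is 0 exactly when $i$ has a neighbour in $X$, and any such neighbour lies in $B$.
- For $i\in X$, it is 0 exactly when $N(i)\subseteq X$ and $N_2(i)\not\subseteq X$, that is, when $i\notin B$ and some neighbour of $i$ lies in $B$.

Thus, if $Z$ is the set of vertices with no vertex of $X$ within distance 2, then

$$f_G(X)=n-|R|\qquad\text{and}\qquad h_G(X)=n-|R|-\tfrac12|Z|.$$

If $X$ is a minimum dominating set, then $R\supseteq V\setminus X$, so $f_G(X)\le|X|=\gamma$.

For arbitrary $X$, take a maximal independent subset $I$ of $Z$, and let $T$ be the larger of $I$ and $Z\setminus I$ (either one in case of a tie). Every vertex of $T$ has a neighbour outside $T$. For $T=I$ this holds because $G$ has no isolated vertex, and for $T=Z\setminus I$ it holds by maximality. Neither that vertex nor its neighbour lies in $R$, since $R$ is within distance 1 of $X$ and $T\subseteq Z$. Also, every vertex of $R$ has a neighbour in $B$, and $B$ is disjoint from $R\cup T$. So $D=V\setminus(R\cup T)$ is dominating, and

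$$\gamma\le|D|=n-|R|-|T|\le h_G(X).$$

This proves the equalities.

The sum in the second line of the theorem is $g_G(x,\dots,x)$, which gives the first inequality. The second follows term by term from $\delta\le d_i\le\Delta$ and $1\le t_i\le\Delta(\Delta-1)$. ∎

**Proof of Theorem 2.** We carry out the preceding proof.

**Algorithm**

INPUT: $G\in\Gamma$ and $\mathbf x\in C$.

OUTPUT: a dominating set $D$.

1. For $l=1,\dots,n$, replace $x_l$ by 0 if $\partial h_G/\partial x_l\ge0$ at the current point, and by 1 otherwise.
2. For the resulting set $X$, compute $B$, $R$ and $Z$. Choose $I$ greedily and determine $T$.
3. Return $D=V\setminus(R\cup T)$.

Step 1 never increases $h_G$, so $D$ is a dominating set of the required size. Steps 2 and 3 take $O(\Delta n)$ time.

For Step 1, list the sets $N_2(i)$ and write $h_G$ as a sum of $5n$ terms, four from each $p_i$ and one from each $q_i$. Each term is a constant times a product of at most $1+\Delta^2$ factors $x_j$ or $1-x_j$ with distinct indices. For each $l$, list the terms containing $x_l$. This preparation takes $O(\Delta^2n)$ time.

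In a preliminary pass through $l=n,\dots,1$, store for each term containing $x_l$ the product of its factors of index greater than $l$, at their input values. During Step 1, maintain for each term the product of its constant and its factors already rounded. When $x_l$ is reached, the product of these two numbers is the term's contribution to $\partial h_G/\partial x_l$, with the sign reversed if its factor is $1-x_l$. Both passes use a bounded number of operations per factor, so the total is $O(\Delta^2n)$. ∎

## References

[1] S. Artmann, F. Göring, J. Harant, D. Rautenbach and I. Schiermeyer, *Random procedures for dominating sets in graphs*, Electron. J. Combin. **17** (2010) #R102.

[2] Y. Caro, *New results on the independence number*, Technical Report (Tel Aviv University, 1979).

[3] F. Göring and J. Harant, *On domination in graphs*, Discuss. Math. Graph Theory **25** (2005) 7–12.

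[4] J. Harant, A. Pruchnewski and M. Voigt, *On dominating sets and independent sets of graphs*, Combin. Probab. Comput. **8** (1999) 547–553.

[5] M.A. Henning and N. Jafari Rad, *New probabilistic upper bounds on the domination number of a graph: II*, Discrete Math. **349** (2026) 114656.

[6] N. Jafari Rad, *New probabilistic upper bounds on the domination number of a graph*, Electron. J. Combin. **26**(3) (2019) #P3.28.

[7] O. Ore, *Theory of Graphs*, Amer. Math. Soc. Colloq. Publ. **38** (Providence, 1962).

[8] P.J. Slater, *Enclaveless sets and MK-systems*, J. Res. Nat. Bur. Standards **82** (1977) 197–202.

[9] V.K. Wei, *A lower bound on the stability number of a simple graph*, Bell Laboratories Technical Memorandum 81-11217-9 (1981).
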